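# MINIMAX ESTIMATION OF A RANDOM PROBABILITY MEASURE WHOSE FIRST N MOMENTS ARE KNOWN: THE THRESHOLD AT N² ATOMS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

A probability measure Θ is drawn from a prior, $N\ge2$ observations are drawn from Θ, and $\Theta(A)$ is to be estimated with squared error. Only the first $N$ moment measures of Θ are known. Let $W_N$ be the excess of the resulting minimax risk over the Bayes risk. It never exceeds $1/4N$, and on a sample space of two points Skibinsky bounded it by $2^{-N}$. We ask how far this phenomenon extends.

Sections 3 and 4 treat priors under which Θ is carried by at most $m\ge2$ points, whose locations may be random. If $A$ and its complement are uncountable, the supremum of $W_N$ over these priors is bounded above and below by expressions of the form
$$\text{const}\cdot N^{-1}\exp\{-\text{const}\cdot N^2/(N+m)\}.$$
It is therefore $o(1/N)$ if and only if $m=o(N^2)$. The competing priors in the minimax problem are unrestricted. The upper bound comes from a more general inequality, which also gives $W_N=o(1/N)$ for each fixed prior under which Θ is almost surely discrete.

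Section 5 gives an explicit bound for $k$ cells which equals $2^{-N}$ when $k=2$. It also shows that when both priors have at most $m$ support points and $N\ll m\ll N^2$, agreement of $N$ moments forces near agreement of $(1+o(1))N^2/2m$ further ones, and on an uncountable space of no more.

In Section 6 all the cell probabilities of a finite space are estimated with total squared error. The supremum of the excess, over all priors and all numbers of cells, lies between constant multiples of $N^{-2}$ and $(\log N/N)^{3/2}$. Its exact order is left open. Section 7 contains two examples.

## 2. Introduction

Let $S$ be a standard Borel space, $A$ a fixed Borel subset, and $N\ge2$. A *prior* $P$ is the distribution of a random probability measure Θ on $S$. Given $\Theta=\theta$, the observations $X_1,X_2,\dots$ are independent with law θ. Powers of measures denote product measures. The $n$th *moment measure*
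$$P_n=\int\theta^n\,dP(\theta)$$
is the law of $(X_1,\dots,X_n)$, and it determines the lower ones. Put
$$\mathfrak M_N(P)=\{Q:\ Q_N=P_N\}.$$

For a measurable $t:S^N\to[0,1]$, let $R_N(t,P)=E_P(t-\Theta(A))^2$. The Bayes estimate is $t_P=E_P(\Theta(A)\mid X_1,\dots,X_N)$, and its risk is written $R_N(P)$. In the empirical Bayes setting of Robbins [9], past problems with $N$ observations each can reveal no more than $P_N$, whereas $t_P$ depends on $P_{N+1}$. We measure what is missing by
$$W_N(P)=\inf_t\sup_{Q\in\mathfrak M_N(P)}R_N(t,Q)-R_N(P),\qquad
\Delta_{N,r}(P)=\sup_{Q\in\mathfrak M_N(P)}\tfrac12\|Q_{N+r}-P_{N+r}\|.$$
Here $\|\cdot\|$ is the total variation norm. The sample frequency of $A$ shows that $W_N(P)\le1/4N$, so an excess of order $1/N$ is as large as possible.

When $S$ has two points, Skibinsky [13] proved that $W_N\le2^{-N}$. Joshi [5] then proved the conjecture of Robbins, recorded in [13], that $W_N/R_N\to0$ uniformly. Li and Yang [6] found the exponential rate of the related minimax regret and extended the bound $2^{-N}$ to random monotone regression functions. Analogues of $\Delta_{N,r}$ for symmetric distributions on bits are studied in [3] and [15]. Exact determination of an exchangeable law by a finite marginal, under structural conditions, is studied in [8].

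The closest result for large supports is the sample amplification theorem of Axelrod, Garg, Sharan and Valiant [1]. They turn $N$ draws from an unknown law with at most $m$ support points into $N+cN/\sqrt m$ approximate draws, with a constant error in total variation. This compares two priors that are both so restricted. Their impossibility result concerns an observer who knows θ, and does not supply priors with equal moments. We use signed combinations of their basic operation, the duplication of an observation. This gives the right order in the exponent and reaches $N^2/m$ further moments in the range $m\ge N$. A separate argument removes the restriction on the second prior.

Three remarks will be used throughout. The letters $c,C$ denote positive absolute constants, and numerical constants have not been optimized.

REMARK 1. Let $Q\in\mathfrak M_N(P)$. Expanding the square gives
$$R_N(t,Q)-R_N(t,P)=2\int t(x)1_A(y)\,d(P_{N+1}-Q_{N+1})(x,y).\tag{1}$$
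Also
$$\sup_Q\,[R_N(Q)-R_N(P)]\le W_N(P)\le\sup_Q\,[R_N(t_P,Q)-R_N(t_P,P)].\tag{2}$$
The integrand in (1) may be replaced by $(t(x)-\frac12)(1_A(y)-\frac12)$. Hence $W_N(P)\le\Delta_{N,1}(P)$.

REMARK 2. Let $S$ be finite. For scalar or vector functions of θ, write $F\equiv G$ if $F-G$ is a polynomial of degree at most $N$. Such functions have the same integral against $P-Q$ when $Q\in\mathfrak M_N(P)$. In particular,
$$\theta^n\equiv F(\theta)\quad\text{implies}\quad\|P_n-Q_n\|\le\int\|F\|\,d(P+Q).\tag{3}$$

REMARK 3. Let $\tau_m(\theta)$ be the mass of θ outside its $m$ largest atoms. Take increasing finite partitions of $S$ which refine $\{A,A^c\}$ and generate the Borel sets, and replace each observation by its cell. This preserves equality of moment measures and does not increase $\tau_m$. By martingale convergence, the total variation distances converge to the original ones and the Bayes estimates converge in $L^2(P_N)$. So a bound on $\|P_n-Q_n\|$ or on $R_N(t_P,Q)-R_N(t_P,P)$ that does not involve the size of $S$ need only be proved for finite $S$.

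## 3. The difference in risk when few atoms carry most of the mass

THEOREM 1. *Let $m\ge1$ and $0\le s\le N^2/(N+m)$, and suppose that*
$$P\{\tau_m(\Theta)>10^{-3}\}\le e^{-s}.$$
*Put $j=\lfloor10^{-8}s\rfloor$. Then*
$$W_N(P)\le\frac6N\,2^{-j},\qquad \Delta_{N,r}(P)\le8\cdot2^{-j}\quad\text{for }1\le r\le\max(j,1).$$

The case $j=0$ is trivial. We therefore assume $1\le j\le10^{-8}N$ and, by Remark 3, that $S$ is finite. Set
$$L=2000(N+m),\qquad H=H(\theta)=\{x:\theta_x>1/L\},\qquad \ell(\theta)=1-\theta(H).$$

Let $\hat\theta$ be the law of $(X,X)$ when $X$ has law θ. It occupies two coordinates but is linear in θ. Let Sym denote averaging over permutations of the coordinates, and define a signed measure on $S^n$ by
$$E_n(\theta)=\operatorname{Sym}\big[(\theta^2-\hat\theta)^j\otimes\theta^{\,n-2j}\big].$$
Then $E_n(\theta)-\theta^n$ is a polynomial of degree at most $n-1$.

LEMMA 1. *If $n\ge4j$, then $\|E_n(\theta)\|\le(4\ell(\theta)+\eta)^j$, where $\eta^2=8j(L+2j)/n^2$.*

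PROOF. If $H$ is empty, then $\ell=1$ and the bound $\|E_n\|\le2^j$ suffices. Otherwise let $\theta_H$ be the restriction of θ to $H$, and write
$$\theta^2-\hat\theta=\nu+\omega,\qquad \nu=\theta_H^2/(1-\ell)-\hat\theta_H .$$
The measure ω is the sum of $\theta^2-\theta_H^2$, $-\theta_H^2\,\ell/(1-\ell)$ and $-\hat\theta_{H^c}$. Their norms are at most $2\ell$, $\ell$ and $\ell$, so $\|\omega\|\le4\ell$.

The density of $-\nu$ with respect to $\theta^2$ is the kernel Π of the orthogonal projection, in $L^2(\theta)$, onto the functions that vanish off $H$ and have mean zero. Its rank is $d=|H|-1<L$.

Put $b=n-2j$ and let $1\le a\le j$. Up to sign, $\operatorname{Sym}[\nu^a\otimes\theta^b]$ has density $\operatorname{Sym}f$ with respect to $\theta^{2a+b}$, where $f=\prod_{i\le a}\Pi(x_{2i-1},x_{2i})$. The squared $L^2$ norm of this density is the average of $\langle f,f\circ\pi\rangle$ over permutations π.

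Since Π has mean zero in each variable, a term vanishes unless π preserves the set of the first $2a$ coordinates. In that case it equals $d^{\,g}$, where $g$ is the number of cycles in the union of the two pairings of these coordinates. Each pairing arises from $2^aa!\,b!$ permutations. The sum of $d^{\,g}$ over pairings is $d(d+2)\cdots(d+2a-2)$, the $a$th moment of $\chi^2_d$. The squared norm is thus
$$\frac{2^aa!\,b!}{(2a+b)!}\,d(d+2)\cdots(d+2a-2)\le\Big(\frac{2a(d+2a)}{b^2}\Big)^a\le\eta^{2a}.$$
Hence $\|\operatorname{Sym}[\nu^a\otimes\theta^b]\|\le\eta^a$. Finally,
$$E_n=\sum_{a=0}^j\binom ja\operatorname{Sym}\big[\omega^{\,j-a}\otimes\operatorname{Sym}[\nu^a\otimes\theta^b]\big],$$
and Sym does not increase the norm. Q.E.D.

The hypothesis of Theorem 1 concerns $P$ alone. The next lemma transfers what we need from it to every competitor.

LEMMA 2. *Under the hypotheses of Theorem 1, $\int\ell^j\,dQ\le7\cdot125^{-j}$ for every $Q\in\mathfrak M_N(P)$.*

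PROOF. Let
$$G(\theta)=\sum_{x\in S^j}\theta^j(x)\,\big(1-\theta\{x_1,\dots,x_j\}\big)^L .$$
Keeping only those $x$ with all coordinates outside $H$, we get
$$G\ge\ell^j(1-j/L)^L\ge4^{-j}\ell^j.\tag{4}$$

Also, $G(\theta)$ is the $j$th moment of the θ-mass $U$ of the points not seen in $L$ draws from θ. Suppose $\tau_m(\theta)\le10^{-3}$. Then $U\le1/500$ unless the draws miss some subset of the $m$ largest atoms whose mass exceeds $10^{-3}$. That event has probability at most $2^me^{-L/1000}\le e^{-s}$. Therefore
$$\int G\,dP\le500^{-j}+2e^{-s}.$$

We now use the approximation of monomials in [7], [10]. If $Y$ is a sum of $L$ independent fair signs and $T_i$ is the $i$th Chebyshev polynomial, then $z^L=E\,T_{|Y|}(z)$. Omitting the terms with $|Y|>N-j$ changes this by at most $2e^{-(N-j)^2/2L}$ on $[0,1]$. So $G$ is uniformly within $2e^{-N^2/8L}\le2e^{-s/16000}$ of a polynomial of degree at most $N$. Since $s\ge10^8j$,
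$$\int G\,dQ\le500^{-j}+6e^{-s/16000}\le7\cdot500^{-j}.$$
The lemma follows from (4). Q.E.D.

PROOF OF THEOREM 1. For $n\ge N/2$ we have $\eta^2\le64032\,j/s$, so $2\eta\le1/8$. Since $(4\ell+\eta)^j\le(8\ell)^j+(2\eta)^j$, the two lemmas give
$$\int\|E_n\|\,dQ\le\delta:=8^{1-j},\qquad n\ge N/2,\quad Q\in\mathfrak M_N(P).\tag{5}$$

Let $1\le r\le j$ and $M=N+r$. The measure $D_i=\operatorname{Sym}[\hat\theta^{\,i}\otimes\theta^{M-2i}]$ has degree $M-i$, so $D_i\equiv0$ for $i\ge r$. The polynomial
$$\sum_{i<r}\binom{j+i-1}{i}z^i(1-z)^j$$
equals 1 plus a multiple of $z^r$. Expanding it and substituting $D_i$ for each power $z^i$, we obtain
$$\theta^M\equiv\sum_{i<r}\binom{j+i-1}{i}\operatorname{Sym}\big[\hat\theta^{\,i}\otimes E_{M-2i}(\theta)\big].$$
The coefficients sum to $\binom{j+r-1}{j}\le4^j$, and $M-2i\ge N/2$. By (3) and (5), $\Delta_{N,r}(P)\le4^j\delta=8\cdot2^{-j}$.

It remains to gain the factor $1/N$ for the risk. For any string $x$, let $\phi(x)$ be the fraction of its coordinates that lie in $A$. For a function $v$ on $S^N$ put
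$$F_v(\theta)=\theta(A)\sum_xv(x)\theta^N(x).$$
Let $u=t_P-\phi$. Since $F_\phi=\theta(A)^2\equiv0$, (1) gives
$$R_N(t_P,Q)-R_N(t_P,P)=2\int F_u\,d(P-Q).\tag{6}$$

The function $u$ is the conditional expectation of $\Theta(A)-\phi$ under $P$. Jensen's inequality and the binomial fourth moment give $\int u^4dP_N\le3/(16N^2)$. Let $u_1$ be $u$ clipped to $[-\kappa,\kappa]$, and let $u_2=u-u_1$. Then $|u_2|\le u^2/4\kappa$, and
$$F_{u_2}\equiv\sum_xu_2(x)\,(\theta(A)-\phi(x))\,\theta^N(x).$$
Since $Q_N=P_N$, the Schwarz inequality bounds the absolute integral of the right side, under either prior, by $\sqrt3/(32\kappa N^{3/2})$.

For $u_1$, split $x=(x',x'')$ with $x'$ of length $n=\lceil N/2\rceil$. Then
$$F_{u_1}\equiv\sum_xu_1(x)\,E_n(\theta)(x')\,\theta^{N-n}(x'')\,(\theta(A)-\phi(x'')).$$
The right side is at most $\kappa\|E_n(\theta)\|/(2\sqrt{N-n})$ in absolute value. By (5), its absolute integral under either prior is at most $\kappa\delta/\sqrt N$.

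With $\kappa=1/(4\sqrt{N\delta})$, the two bounds sum to less than $\sqrt\delta/2N$. So (6) is at most $2\sqrt\delta/N\le6\cdot2^{-j}/N$, and (2) completes the proof. Q.E.D.

COROLLARY. *Let the prior depend on $N$, and suppose that $\tau_m(\Theta)\to0$ in probability for some $m=o(N^2)$. Then $NW_N\to0$ and $\Delta_{N,1}\to0$. This applies to every fixed prior under which Θ is almost surely discrete.*

PROOF. The hypothesis of Theorem 1 holds with $s\to\infty$. For a fixed prior, take $m=N$. Q.E.D.

## 4. The threshold

Let $\mathcal P_m$ be the class of priors under which Θ is almost surely carried by at most $m$ points.

THEOREM 2. *Suppose that $A$ and its complement are uncountable. For all $N\ge2$ and $m\ge2$,*
$$\frac cN\exp\Big(-\frac{CN^2}{N+m}\Big)\le\sup_{P\in\mathcal P_m}W_N(P)\le\frac CN\exp\Big(-\frac{cN^2}{N+m}\Big).\tag{7}$$
*As $N\to\infty$, the supremum is $o(1/N)$ if and only if $m=o(N^2)$. If $m/N^2\to\infty$, it is asymptotic to $1/4N$.*

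PROOF. The upper bound is Theorem 1.

For the lower bound when $m<4N$, use one fixed point in $A$ and one outside it. By (8) and (17) of [13], there is a vector of $N$ moments for which the next moment ranges over an interval of length $4^{-N}$. On that interval the Bayes risk is a quadratic with leading coefficient at most $-1$. Its value at the midpoint exceeds its value at one of the ends by at least $16^{-N}/4$. By (2) this suffices, since $N^2/(N+m)\ge N/5$.

Now let $m\ge4N$ and $B=\lfloor m/2\rfloor$. We hide the value of $\Theta(A)$ in the locations of the atoms, using additive secret sharing [2]. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\mathcal I$ be the family of $N$-element subsets of $\{1,\dots,2B\}$. By Borel isomorphism, identify $A$ with $\{1,\dots,B\}\times\mathbb T^{\mathcal I}$ and its complement with $\{B+1,\dots,2B\}\times\mathbb T^{\mathcal I}$.

Let α have the beta distribution with both parameters $\sqrt N/2$. Let $F_h$ be its posterior distribution function after $h$ successes in $N$ trials. Let Θ give the point $(i,Z_i)$ mass $\alpha/B$ for $i\le B$, and mass $(1-\alpha)/B$ for $i>B$. Thus $\Theta(A)=\alpha$. Two priors are obtained by specifying the labels $Z_i\in\mathbb T^{\mathcal I}$.

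Under $Q$, all the coordinates $Z_i(I)$ are uniform, independent of each other and of α. Under $P$, given α, the vectors $(Z_i(I))_{i\le2B}$ are independent for different $I$, and each is uniform subject to
$$\sum_{i\in I}Z_i(I)=F_{h(I)}(\alpha)\pmod 1,\qquad h(I)=|I\cap\{1,\dots,B\}|.\tag{8}$$

We claim that $P_N=Q_N$. The joint law of α and the $N$ observed indices is the same under both priors, so condition on these. A constraint (8) that involves an unobserved index has no effect on the law of the observed labels. If an index is repeated, this is true of every constraint, and the labels of the observed atoms are independent and uniform. If the indices are distinct and form the set $I$, only the constraint for $I$ matters. Given the indices alone, α then has distribution function $F_{h(I)}$, so the right side of (8) is uniform. After averaging over α, the observed labels are again independent and uniform. This proves the claim.

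Under $Q$ the Bayes estimate is $(h+\sqrt N/2)/(N+\sqrt N)$, where $h$ counts the observations in $A$. It has the constant risk $v_N=1/\{4(1+\sqrt N)^2\}$; see [4].

Under $P$, equation (8) reveals α exactly whenever the indices are distinct. Given α and $h$, this has probability at least $p=\prod_{i<N}(1-i/B)$. Using the former estimate on the remaining samples gives $R_N(P)\le(1-p)v_N$. By (2),
$$W_N(P)\ge p\,v_N\ge v_N\,e^{-3N^2/m}.$$
This proves (7). Together with $W_N\le1/4N$, it also proves the last assertion. Q.E.D.

For the moment measures themselves, the same obstruction is present at familiar priors. Let $K_M$ be the number of distinct values among $X_1,\dots,X_M$.

THEOREM 3. *Suppose that under $P$, $\Theta=\sum_iw_i\delta_{Z_i}$, where the $Z_i$ are independent with a common atomless law and are independent of the weights. Then there is $Q\in\mathfrak M_N(P)$, with the same law for the weights, such that*
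$$\tfrac12\|Q_M-P_M\|\ge P\{K_M>N\}\qquad\text{for every }M>N.$$

PROOF. Let $\mathcal I$ now be the family of $(N+1)$-element sets of positive integers. Up to null sets, we may identify the law of $Z_i$ with Haar measure on $\mathbb T^{\mathcal I}$. Under $Q$, let the sequences $(Z_i(I))_i$ be independent of each other and of the weights, each uniform subject to $\sum_{i\in I}Z_i(I)=0$. Any $N$ of the $Z_i$ are still independent and uniform, so $Q_N=P_N$.

Consider the event that, for some $I$, the $I$th coordinates of some $N+1$ distinct observed values sum to zero. Since $\mathcal I$ is countable, this event is null under $P$. Under $Q$ it occurs whenever more than $N$ atoms have been sampled. Q.E.D.

## 5. Explicit bounds and the number of further moments determined

THEOREM 4. (a) *If $S$ has $k\ge2$ points, then for every $P$,*
$$W_N(P)\le\Delta_{N,1}(P)\le\prod_{d=1}^N\frac{k-2+d}{k-2+2d}.\tag{9}$$

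(b) *Let $S$ be uncountable, and let $N\to\infty$ with $m/N\to\infty$ and $m/N^2\to0$. Let $\delta_r$ be the supremum of $\frac12\|P_{N+r}-Q_{N+r}\|$ over $P,Q\in\mathcal P_m$ with $P_N=Q_N$. For each fixed $\varepsilon\in(0,1)$,*
$$\delta_r\to0\ \text{ if }\ r\le(1-\varepsilon)\frac{N^2}{2m},\qquad \delta_r\to1\ \text{ if }\ r\ge(1+\varepsilon)\frac{N^2}{2m}.$$

For $k=2$, the product in (9) is Skibinsky's $2^{-N}$.

PROOF. Identify a symmetric tensor $T\in(\mathbb R^m)^{\otimes n}$ with the polynomial $\langle T,z^{\otimes n}\rangle$. We use the standard facts about spherical harmonics ([14], Chapter IV). The symmetric tensors are the orthogonal sum of the spaces $|z|^{2i}\mathcal H_{n-2i}$, where $\mathcal H_d$ consists of the homogeneous harmonic polynomials of degree $d$. For a unit vector ψ, the polynomial $|z|^dG_d(\psi\cdot z/|z|)$ belongs to $\mathcal H_d$. Here the Gegenbauer polynomials satisfy $G_d(1)=1$, $G_0=1$, $G_1(\xi)=\xi$ and
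$$\xi G_d=\frac{d+m-2}{2d+m-2}\,G_{d+1}+\frac{d}{2d+m-2}\,G_{d-1},\qquad d\ge1.$$

Read these coefficients as the transition probabilities of a Markov chain which starts at 0 and always moves from 0 to 1. Let $J_n$ be the number of downward moves in $n$ steps. Then $\xi^n=\sum_i\Pr(J_n=i)\,G_{n-2i}(\xi)$.

This gives an orthogonal decomposition $\psi^{\otimes n}=\sum_ih_i$. The tensor $h_i$ is a combination of the tensors $|z|^{2a}(\psi\cdot z)^{n-2a}$ with $a\ge i$, and the coefficients do not depend on ψ. Evaluating at $z=\psi$ gives
$$|h_i|^2=\langle h_i,\psi^{\otimes n}\rangle=\Pr(J_n=i),\tag{10}$$
where $|\cdot|$ is the Euclidean norm. We take $\psi_x=\sqrt{\theta_x}$.

(a) Let $m=k$ and $n=N+1$. The entry $h_0(x)$ is $\psi_{x_1}\cdots\psi_{x_n}$ plus a combination of monomials obtained from it by deleting one or more pairs of equal factors. The product of any two of these monomials is even in every coordinate of ψ. Hence $h_0(x)^2\equiv\theta^n(x)$. By (3) and (10), $\Delta_{N,1}\le\Pr(J_{N+1}=0)$, which is the product in (9).

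(b) For the upper bound we may take $S$ finite, with at least $m$ points. Let $n=N+r$, and regard ψ as a vector on any $m$-point set containing the support of θ. The entrywise product of $\psi^{\otimes n}$ with the tensor $|z|^{2a}(\psi\cdot z)^{n-2a}$ is $\operatorname{Sym}[\hat\theta^a\otimes\theta^{n-2a}]$. This has degree $n-a$ and does not depend on the set chosen.

So, for θ with at most $m$ support points, $\theta^n$ differs by a fixed polynomial of degree at most $N$ from the entrywise product of $\psi^{\otimes n}$ and $\sum_{i<r}h_i$. The Schwarz inequality and (10) give $\delta_r\le\Pr(J_n<r)^{1/2}$.

For the lower bound, apply Theorem 3 with $m$ equal weights. If $J'_n=n-K_n$ is the number of repeats in $n$ draws from $m$ equally likely values, then
$$\Pr(J'_{N+r}<r)\le\delta_r\le\Pr(J_{N+r}<r)^{1/2}.\tag{11}$$

Put $\Lambda=N^2/2m$, so that $\Lambda\to\infty$ and $\Lambda=o(N)$. Since $\delta_r$ is nondecreasing in $r$, we may assume $r\le2\Lambda$. At step $i+1$, the two counts increase with conditional probabilities
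$$\frac{i-2J_i}{2(i-2J_i)+m-2}\qquad\text{and}\qquad\frac{i-J'_i}{m}.$$
Both are at most $i/(m-2)$. Each final count therefore has mean $O(\Lambda)$ and is $o(N)$ in probability. It follows that the sum of its conditional probabilities is $(1+o(1))\Lambda$ in probability. The count differs from this sum by a martingale with variance $O(\Lambda)$. Thus $J_{N+r}/\Lambda$ and $J'_{N+r}/\Lambda$ tend to 1 in probability, and (11) gives the result. Q.E.D.

## 6. Estimating all the cells at once

By Theorem 2, the excess for a single event can be of the full order $1/N$. This cannot happen when the whole probability vector is estimated. For finite $S$, define $R_N^*$ and $W_N^*$ as before, with vector estimates and the loss $\sum_y(t_y-\Theta_y)^2$. The sample frequencies give $W_N^*\le1/N$.

THEOREM 5. *With the supremum taken over all finite $S$ and all priors,*
$$\frac1{12N^2}\le\sup_{S,P}W_N^*(P)\le C\Big(\frac{\log N}{N}\Big)^{3/2}.$$
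*The lower bound is reached on a space of $O(N^4)$ points.*

The proof needs a bound that applies to selected samples, whatever θ may be.

LEMMA 3. *Let σ be a finite signed measure on the probability vectors of $S$ which annihilates the polynomials of degree less than $n$. Let $B\subset S$ have at most $k$ points, and let $1\le v\le n$. Then the sum of $|\int\theta^n(x)\,d\sigma|$, over the $x$ with exactly $v$ coordinates in $B$, is at most*
$$3\sqrt n\,\|\sigma\|\exp\Big(-\frac{v^2}{5(v+k)}\Big).$$

PROOF. Put $\gamma=v/\{2(v+k)\}$, $u=(1+\gamma)n$ and $a=\gamma/u$. With $\mathrm{He}_i$ the monic Hermite polynomial for the standard normal law, let $f_i(w)=a^i\,\mathrm{He}_i(\sqrt{w/a})^2$. This is a monic polynomial of degree $i$ in $w$, nonnegative for $w\ge0$. Mehler's formula reads
$$\sum_{i\ge0}f_i(w)u^i/i!=(1-\gamma^2)^{-1/2}e^{nw}.$$

In the monomial $\theta^n(x)$, replace each factor $\theta_y^{\,i}$ with $y\in B$ by $f_i(\theta_y)$. This does not change its integral against σ. The modified terms are nonnegative. With $w=\theta(B)$, Mehler's formula bounds their sum by
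$$\frac{n!}{(n-v)!}(1-w)^{n-v}u^{-v}(1-\gamma^2)^{-k/2}e^{nw}
=\frac{n!\,e^n}{n^n}\cdot\frac{\{n(1-w)\}^{n-v}e^{-n(1-w)}}{(n-v)!}\cdot\frac{(1-\gamma^2)^{-k/2}}{(1+\gamma)^v}.$$
The first factor is at most $3\sqrt n$, and the second is a Poisson probability. Since $\gamma\le\frac12$ and $k\gamma\le v/2$, the logarithm of the third is at most $\frac23k\gamma^2-\frac34v\gamma\le-\frac5{12}v\gamma$. Q.E.D.

PROOF OF THEOREM 5. Let $t$ be the Bayes estimate for $P$, let $Q\in\mathfrak M_N(P)$, and let $D=P_{N+1}-Q_{N+1}$. As in Remark 1, we need an upper bound for
$$R_N^*(t,Q)-R_N^*(t,P)=2\sum_{x\in S^N}\sum_{y\in S}t_y(x)D(x,y).\tag{12}$$

Put $n_1=\lfloor N/2\rfloor$, $n_2=N-n_1$, $b=40\log N$ and $r=(20N\log N)^{1/2}$. Let $x'$ consist of the first $n_1$ coordinates of $x$, and let $B$ be their set of values. Let $V(x)$ count the remaining coordinates that lie in $B$. Call $(x,y)$ *ordinary* if $y$ occurs fewer than $b$ times in $x$ and $V(x)<r$.

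Apply Lemma 3 first to the measures $\theta_y\,d(P-Q)$, with $n=N$ and the set $\{y\}$. Then apply it to the measures $\theta_y\theta^{n_1}(x')\,d(P-Q)$, with $n=n_2$ and the set $B$. In each family the norms sum to at most 2. The sum of $|D|$ over the pairs that are not ordinary is therefore at most
$$6N^{3/2}\big(e^{-b/10}+e^{-r^2/5N}\big)=12N^{-5/2}.$$

For the ordinary pairs, note that $D(x,y)\le P_{N+1}(x,y)=P_N(x)t_y(x)$. By Jensen's inequality, their contribution to the double sum in (12) is at most
$$\sup_\theta\sum_y\theta_y^2\,\Pr\nolimits_\theta\{(X,y)\text{ is ordinary}\}.\tag{13}$$

Fix θ, and call $y$ light if $\theta_y\le2b/N$. By Chernoff's inequality the other cells contribute at most $e^{-b/4}=N^{-10}$. Let $\pi_y=\Pr_\theta(y\in B)$, so that $\pi_y\ge\frac12\min(1,n_1\theta_y)$. For light $y$ this gives $\theta_y\le4b\pi_y/N$.

Let $V'\le V$ count those of the last $n_2$ observations that are light and lie in $B$. Its mean is $\mu=n_2\sum_{\rm light}\theta_y\pi_y$, so
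$$\sum_{\rm light}\theta_y^2\le8b\mu/N^2.$$
The events $\{y\in B\}$ are negatively correlated, and hence
$$\operatorname{Var}V'\le\mu+n_2^2\sum_{\rm light}\theta_y^2\pi_y\le3b\mu .$$
Chebyshev's inequality, used when $\mu>2r$, gives $\mu\Pr_\theta(V<r)\le2r+12b$. Thus (13) is at most $N^{-10}+8b(2r+12b)/N^2$. This proves the upper bound.

For the lower bound we use Shamir's scheme [12]. Take a prime $q$ between $100N^2$ and $200N^2$, and let $S=\mathbb F_q^2\cup\{*\}$. Put $\rho=(1-1/N)^N\ge\frac14$, and let β equal 0 or 1 with probabilities in the ratio $\rho:1$. Let Θ give mass $\beta/N$ to $*$, and spread the rest uniformly over the graph of a random polynomial over $\mathbb F_q$ of degree at most $N-1$. Its lower $N-1$ coefficients are uniform and independent of everything else. Its top coefficient is β under $P$, and an independent fair bit under $Q$.

Any $N-1$ values of the polynomial are independent and uniform, whatever the top coefficient. Given that $*$ is not observed, β is a fair bit. Hence $P_N=Q_N$.

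The sample consists of $N$ distinct points of the graph with probability at least $\frac{2\rho}{1+\rho}(1-N^2/2q)\ge0.398$. On this event the posterior variance of $\Theta_*$ is $1/4N^2$ under $Q$ and zero under $P$. Elsewhere the two posterior variances agree. The other cells contribute at most $1/q$ to $R_N^*(P)$, as one sees by estimating them by zero. Therefore
$$W_N^*(P)\ge R_N^*(Q)-R_N^*(P)\ge\frac{0.398}{4N^2}-\frac1q\ge\frac1{12N^2}.\qquad\text{Q.E.D.}$$

## 7. Examples

*The Dirichlet process.* Let $P$ be a Dirichlet process with atomless base distribution and total mass parameter $a\ge N$. The first $N+1$ observations are distinct with probability $\prod_{i=1}^Na/(a+i)\ge e^{-N^2/a}$.

In the stick-breaking construction [11], the mass left after $m$ steps is $e^{-\Gamma_m/a}$, where $\Gamma_m$ is a sum of $m$ independent standard exponential variables. For $m=\lceil100a\rceil$,
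$$P\{\tau_m(\Theta)>10^{-3}\}\le\Pr(\Gamma_m<7a)\le e^{7a}2^{-m}\le e^{-N}.$$
Theorems 1 and 3 now give
$$e^{-N^2/a}\le\Delta_{N,1}(P)\le Ce^{-cN^2/a}.$$
In this range, the first $N$ moments of the Dirichlet process asymptotically determine the next one, among all priors, exactly when $a=o(N^2)$.

*The ratio of the risks.* We have compared $W_N$ with $1/N$ because Joshi's comparison with $R_N$ already fails on $2N+2$ points. Let these be $z_0$, $z_1$ and the pairs $(i,0),(i,1)$ for $i\le N$. Take $A=\{z_1\}$. Choose real numbers $g_1,\dots,g_{N-1}$ that are linearly independent over the rationals, and put $g_N=-\sum_{i<N}g_i$.

Let β be a fair bit, and let $b_1,\dots,b_N$ be further random bits. For $K>0$, let Θ give $(i,b_i)$ the mass $\eta\exp\{(-1)^\beta Kg_i\}$, with η so small that these masses always total at most $\frac12$. Put the remaining mass at $z_\beta$. Under $Q$ the $b_i$ are fair and independent of each other and of β. Under $P$ they are uniform subject to having parity β.

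The parity is visible only when each index $i$ is observed exactly once. This has probability $N!\,\eta^N$ for either value of β. Thus $P_N=Q_N$, and $R_N(Q)\ge N!\,\eta^N/16$.

Under $P$, the sample determines β unless it contains neither $z_0$ nor $z_1$ and has a repeated index. For such index sequences, $|g_{i_1}+\dots+g_{i_N}|$ is at least some $\varepsilon>0$ independent of $K$. Choosing the likelier value of β gives $R_N(P)\le(N\eta)^Ne^{-K\varepsilon}$. Letting $K\to\infty$ shows that $W_N/R_N$ is unbounded on this space for every $N\ge2$.

## 8. Acknowledgment and conjecture

The quantity $W_N$ and the question of its size are due to Skibinsky [13]. Duplication of observations is taken from [1], and the secret sharing schemes from [2] and [12].

Theorem 2 locates the threshold in the number of support points of Θ. We have not located it in the size $k$ of a fixed finite sample space. By (9), $\sup_P\Delta_{N,1}(P)\to0$ when $k=o(N^2)$. In the other direction, let Θ be uniform on the graph of a random polynomial over $\mathbb F_q$ of degree at most $N$, with uniform lower coefficients. Fix the top coefficient at 0 under one prior and at 1 under another. The $N$th moment measures agree, while $N+1$ distinct points reveal the top coefficient. So the supremum tends to 1 when $k/N^4\to\infty$.

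We conjecture that the critical exponent is 4, but have no proof. The exact order in Theorem 5 also remains open.
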